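\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dE}{\mathsf{E}}
\newcommand{\dP}{\mathsf{P}}
\newcommand{\reff}{\rho_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Refresh Equilibria by Random Delays:\\ A Short Proof for Streaming Prior-Anchored Ridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A streaming ridge estimator that shrinks toward a periodically refreshed anchor gains stability and pays for it in lag.
The finite-cadence equilibrium theorem of \citet{singh2026} measures both effects, through an extra lag $\Delta_k(s)$ and a variance factor $\Psi(s,r)\in[(1-s)^2,1]$.
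We give a simpler proof.
The anchored solution is the unanchored one, averaged over a random delay of $M$ cycles with a geometric tail.
The lag is the drift over the mean delay, and $\Psi(s,r)=\dE\,r^{|M-M'|}$ for two independent delays.
The bounds and monotonicity of $\Psi$ then need no calculation, and its closed form is one geometric series used twice.
The same representation gives the exact cycle-averaged risk and the cube-root forgetting window.
We also prove the accompanying random-matrix correction from first principles, assuming only four moments.
\end{abstract}

\noindent\textbf{Keywords:} streaming regression, prior-anchored ridge, distributed lags, forgetting factor, deterministic equivalent

\section{Introduction}
Averaging an estimate with its own past reduces noise but makes it trail a moving target.
Prior-anchored ridge regression does this averaging through an anchor.
In each eigendirection the solution puts weight $1-s$ on an exponentially weighted least-squares estimate and weight $s$ on the anchor, and every $k$ steps the anchor moves toward the solution.
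The main theorem of \citet{singh2026} identifies the equilibrium of this loop.
With $a=s(2-s)$, drift $\nu$ per step, and noise correlation $r$ across one cycle, the anchor adds the lag $\Delta_k(s)$ and multiplies the variance by $\Psi(s,r)$, where
\begin{equation}
\label{eq:formulas}
\Delta_k(s)=s\nu k\Bigl(\frac{a}{1-a}+\frac12\Bigr),
\qquad
\Psi(s,r)=1-\frac{2s(1+s-s^2)}{1+a}\cdot\frac{1-r}{1-ar}.
\end{equation}

Most of the original proof concerns $\Psi$.
It finds the covariance between anchor and data, solves for the variance of the anchor, and combines three rational functions.
A further factorization, with a sign check on a cubic, yields $\Psi\ge(1-s)^2$.
We avoid all four steps by treating the weights that the solution puts on past estimates as a probability law.
The two fractions in $\Psi$ then have a meaning.
The first is the probability that two independent delays $M,M'$ differ, and the second is the mean of $1-r^{|M-M'|}$ given that they do.
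The lower bound $(1-s)^2$ is the probability that both delays are zero.

\medskip
\noindent\emph{Contributions.}
\begin{enumerate}
\item \emph{A short proof of the equilibrium theorem.}
Theorem~\ref{thm:cadence} is the full statement, for every pull, cadence and forgetting rate.
Its proof (Appendix~\ref{app:cadence}) uses only geometric series and does not depend on the two items below.

\item \emph{The window law from the same representation.}
Theorem~\ref{thm:window} gives the cycle-averaged risk without a remainder and shows that its minimizers obey the cube-root law in the quasi-static limit.
Two clauses of the original window theorem need correction (Section~\ref{sec:limitations}).

\item \emph{A self-contained spectral correction.}
Theorem~\ref{thm:rmt} is the random-design risk formula of \citet{singh2026}.
We obtain its bias and variance together from one difference quotient, without quoting a random-matrix limit theorem.
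\end{enumerate}

\section{Related Work}
\emph{Distributed lags.}
Reading the weights of a filter as a probability law, with a mean lag and a generating function, is classical in econometrics \citep{koyck1954,solow1960,griliches1967}.
In exponential smoothing the mean is called the average age of the data \citep{brown1963}.
It is also well known that the difference of two independent geometric variables has geometric tails \citep{inusah2006}.
Our main proof combines these two ideas.

\emph{Averaging and tracking.}
The variance of an exponential average of an autoregressive process has been studied for control charts \citep{vermaat2008}.
Such a formula gives the variance of the anchor, which is one of the four steps above.
\citet{zhang2019} analyze Lookahead, whose slow weights are also refreshed every $k$ steps, by solving moment recursions.
Choosing a memory length to balance noise against lag goes back at least to \citet{widrow1976}.

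\emph{Random-matrix limits.}
Exponentially weighted sample covariances were studied by \citet{pafka2004} and \citet{xiao2005}.
For Gaussian features, \citet{atanasov2024} derive the ridge risk under general sample weights by free probability and diagrammatic expansions.
Our leave-one-out argument is the standard one \citep{silverstein1995}, in the expected-resolvent form of \citet{louart2018}, with a variance bound of the type of \citet{efron1981}.
Obtaining the risk by differentiating a resolvent is also standard \citep{dobriban2018}, and perturbing the ridge in the direction of the population covariance appears in \citet{hastie2022}.

\emph{What is new.}
The formulas in \eqref{eq:formulas}, the window $\omega^*$, and the limits in Theorem~\ref{thm:rmt} are those of \citet{singh2026}, whose proof of the equilibrium theorem is the only earlier one we know.
The one-line derivation of the mean recursion is the same there and here.
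What we add is the delay representation of the refresh loop, which replaces the second-moment calculations (Table~\ref{tab:compare}) and also gives the variance between refreshes.
For the spectral correction, the original argument quotes a deterministic equivalent and differentiates it formally.
We prove the equivalent and justify the derivative with a two-sided matrix inequality.

\begin{table}[t]
\centering
\small
\caption{The two proofs of the equilibrium theorem.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
step & \citet{singh2026} & this paper\\
\midrule
anchor--data covariance & geometric series & not needed\\
anchor variance & stationary moment equation & not needed\\
closed form of $\Psi$ & rational identity in $s$ and $r$ & one tail sum, used twice\\
$\Psi\ge(1-s)^2$ & factorization and sign of a cubic & both delays are zero\\
$\Psi<1$, behavior in $r$ & from the closed form & termwise in $r^{|M-M'|}$\\
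\bottomrule
\end{tabular}
\end{table}

\section{Method}
We describe the estimator of \citet{singh2026} with its parameters held fixed, as they are in the theorems below.

\emph{Notation.}
The stream is $y_t=x_t^\top w_t^*+\varepsilon_t$ for $t\in\mathbb Z$, with $x_t\in\mathbb R^D$, $\E x_tx_t^\top=\Sigma$, and $w_t^*=w_0^*+\nu t$.
Given the features, the $\varepsilon_t$ are centered and uncorrelated with variance $\sigma^2>0$.
The forgetting rate is $\omega\in(0,1]$.
Put $\alpha=1-\omega$ and $\omega_j=\omega\alpha^j$ for $j\ge0$, with $0^0=1$, so that $\sum_j\omega_j=1$.

\emph{Anchored solve.}
Given an anchor $G$ and a strength $\rho>0$, the estimate used at time $t$ is
\[
W=(\bar A_t+\rho I)^{-1}(\bar b_t+\rho G),
\qquad
(\bar A_t,\bar b_t)=\sum_{j\ge0}\omega_j\bigl(x_{t-1-j}x_{t-1-j}^\top,\ x_{t-1-j}y_{t-1-j}\bigr).
\]

\emph{Mean-field model.}
As in the original, Theorems~\ref{thm:cadence} and~\ref{thm:window} replace each $x_tx_t^\top$ by $\Sigma$.
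Fix an eigendirection of $\Sigma$ with eigenvalue $\mu>0$, and let each vector stand for its coordinate in that direction.
Then $W=(1-s)\widehat w_t+sG$, with \emph{pull} $s=\rho/(\mu+\rho)$ and \emph{data path}
$\widehat w_t=\sum_j\omega_j(w^*_{t-1-j}+\xi_{t-1-j})$.
Here the $\xi_t=x_t\varepsilon_t/\mu$ are centered and uncorrelated with variance $\sigma^2/\mu$.
Since $\sum_j(j+1)\omega_j=1/\omega$ and $\sum_j\omega_j\omega_{j+l}=\alpha^l\omega/(2-\omega)$,
\begin{equation}
\label{eq:moments}
\E\widehat w_t=w_t^*-L,
\qquad
\Cov(\widehat w_t,\widehat w_{t'})=v\,\alpha^{|t-t'|},
\end{equation}
where $L=\nu/\omega$ and $v=\sigma^2\omega/(\mu(2-\omega))$.

\emph{Anchor refresh.}
The anchor $G_m$ is set at time $mk$, and $W_{m,u}$ denotes the solution when that anchor has \emph{age} $u\in\{0,\dots,k\}$:
\begin{equation}
\label{eq:loop}
W_{m,u}=(1-s)\,\widehat w_{mk+u}+s\,G_m,
\qquad
G_{m+1}=(1-s)\,W_{m,k}+s\,G_m.
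\end{equation}
Cycle averages $\langle\cdot\rangle$ follow the midpoint convention of \citet{singh2026}, in which the mean age is $\langle u\rangle=k/2$.
Any fixed probability weights on the ages with this mean will do, such as those of the trapezoid rule.

\section{Theoretical Analysis}
\label{sec:theory}
Theorem~\ref{thm:cadence} is the main result, and Theorem~\ref{thm:window} applies it to the choice of window.
Theorem~\ref{thm:rmt} leaves the mean-field model and keeps the random matrix $\bar A_t$.
The proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Refresh equilibrium; \citealp{singh2026}]
\label{thm:cadence}
Let $s\in(0,1)$, $k\ge1$, $a=s(2-s)$, and $r=\alpha^k\in[0,1)$.
Run \eqref{eq:loop} from any square-integrable $G_0$, on any data path that satisfies \eqref{eq:moments} for some $L$ and $v$.
\begin{enumerate}
\item[(i)] The offset $g_m=\E G_m-w^*_{mk}$ satisfies
\[
g_{m+1}=a\,g_m-(1-s)^2L-a\nu k,
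\]
and $g_m-g^*=a^m(g_0-g^*)$ with $g^*=-L-\nu k\,a/(1-a)$.
The loop approaches a steady state in $L^2$ at the same rate.
\item[(ii)] In the steady state, the solution at age $u$ trails the data path in mean by $s\nu\bigl(u+ka/(1-a)\bigr)$.
The cycle average of this lag is $\Delta_k(s)$, which is linear in $k$ and tends to $0$ with $s$.
\item[(iii)] In the steady state, the variance at the refresh step is $\Var W_{m,k}=v\,\Psi(s,r)$.
Moreover $(1-s)^2\le\Psi(s,r)<1$, and $\Psi(s,r)$ increases strictly in $r$, with limit $1$ as $r\to1$.
\end{enumerate}
\end{theorem}

For the window law, index the eigendirections by $i=1,\dots,D$, leaving out null directions since they carry no risk.
Write $\bar s$ and $s_{\max}$ for the mean and the largest pull, and evaluate $\Delta_k(s_i)$ with the drift $\nu_i$.
The steady-state risk and its surrogate are
\[
R_k(\omega)=\sum_i\mu_i\bigl\langle\E\,(W_{m,u}-w^*_{mk+u})_i^2\bigr\rangle,
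\qquad
S(\omega)=c'\frac{\omega}{2-\omega}+\frac{\nu_\Sigma^2}{\omega^2},
\]
where $\nu_\Sigma^2=\sum_i\mu_i\nu_i^2$ and $c'=\sigma^2\sum_i(1-s_i)^2$.
Jensen's inequality gives $c'\ge\sigma^2D(1-\bar s)^2$.

\begin{theorem}[Exact risk and forgetting window]
\label{thm:window}
In the steady state of the mean-field model, the following hold.
\begin{enumerate}
\item[(i)] In each direction $\Var W_{m,u}=v\,\Psi_u(s)$, where
\[
\Psi_u(s)=\Psi(s,r)+\frac{2s(1-s)^3(\alpha^u-r)}{1-ar}\in[(1-s)^2,1],
\]
and $\Psi(s,r)\le(1-s)^2+s^2+2sr$. The risk is
\begin{equation}
\label{eq:risk}
\begin{aligned}
R_k(\omega)={}&\frac{\sigma^2\omega}{2-\omega}\sum_i\langle\Psi_u(s_i)\rangle
+\sum_i\mu_i\Bigl(\frac{\nu_i}{\omega}+\Delta_k(s_i)\Bigr)^2\\
&+\bigl\langle(u-k/2)^2\bigr\rangle\sum_i\mu_i\nu_i^2s_i^2 .
\end{aligned}
\end{equation}
\item[(ii)] With $\eta=(1+k\omega)s_{\max}/(1-s_{\max})^2$, we have $|\Delta_k(s_i)|\le\eta|\nu_i|/\omega$ and
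\[
S(\omega)\le R_k(\omega)\le(1+\eta)^2S(\omega).
\]
In particular $R_k/S\to1$ in the quasi-static limit $1\ll k\omega\ll1/s_{\max}$.
\item[(iii)] The surrogate $S$ is strictly convex.
Let $\nu_\Sigma>0$ and $\omega^*=(4\nu_\Sigma^2/c')^{1/3}$.
As $\omega^*\to0$, the minimizer of $S$ on $(0,1]$ is $\omega^*(1+o(1))$.
If also $(1+k\omega^*)s_{\max}\to0$, the same holds for every minimizer of $R_k$.
When $\nu_\Sigma=0$, both functions tend to their infimum $0$ as $\omega\to0$.
\end{enumerate}
\end{theorem}

For the spectral correction, take $\nu=0$ and a deterministic anchor $G=w^*+\delta$.
Now $\bar s=\rho\tr(\bar A_t+\rho I)^{-1}/D$, and $R_{\mathrm{pred}}$ is the mean of $(W-w^*)^\top\Sigma(W-w^*)$ given the features.

\begin{theorem}[Spectral correction; \citealp{singh2026}]
\label{thm:rmt}
Let $x_t=\Sigma^{1/2}z_t$, where all entries of all $z_t$ are independent, with mean $0$, variance $1$, and uniformly bounded fourth moments.
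Let $D\to\infty$ with $\rho>0$ and $\zeta=D\omega>0$ fixed and $\|\Sigma\|\le\tau_{\max}$.
Suppose that the measures placing mass $1/D$ and mass $\delta_i^2$ at each eigenvalue $\mu_i$ of $\Sigma$ converge weakly to $H$ and to a finite measure $H_\delta$, respectively, with $H(\{0\})<1$.
\begin{enumerate}
\item[(i)] The retention $1-\bar s$ converges in $L^2$ to the unique $q\in(0,1)$ with
\begin{equation}
\label{eq:q}
q=\int\frac{\tau}{\tau+\reff}\,dH(\tau),
\qquad
\reff=\rho\,\frac{e^{\zeta q}-1}{\zeta q}.
\end{equation}
\item[(ii)] With $\mathcal I=\int\tau\reff(\tau+\reff)^{-2}dH$ and $\phi(y)=(1-e^{-y})^{-1}-y^{-1}$, the limiting pull satisfies
$\rho\,\partial_\rho(1-q)=\mathcal I/(1+\zeta\phi(\zeta q)\mathcal I)$.
\item[(iii)] Put $J=\int\tau^2(\tau+\reff)^{-2}dH$ and $\Upsilon=\frac Jq\bigl(1-\frac{1-e^{-\zeta q}}{\zeta q}\bigr)$.
Then $\Upsilon<1$ and, in $L^2$,
\[
R_{\mathrm{pred}}\longrightarrow\frac1{1-\Upsilon}\Bigl[\sigma^2\Upsilon+\reff^2\int\frac{\tau}{(\tau+\reff)^2}\,dH_\delta(\tau)\Bigr].
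\]
\end{enumerate}
\end{theorem}

The original statement assumes sub-Gaussian entries and nonzero eigenvalues bounded away from zero.
Neither is needed here, and singular $\Sigma$ requires no separate argument.

\section{Limitations}
\label{sec:limitations}
We do not treat the online calibration, regret bounds, closed-loop stability, or numerical comparisons of \citet{singh2026}, some of which are mentioned inside the statement of the original window theorem.
Theorem~\ref{thm:window} also departs from that statement in two places where it does not hold as written.
Neither affects Theorem~\ref{thm:cadence}.

First, the original risk formula has $\Psi$ where \eqref{eq:risk} has $\langle\Psi_u\rangle$, with a remainder that vanishes at zero drift.
As the original appendix notes, $\Psi$ is the variance factor at the refresh step.
The cycle average is strictly larger for $\omega<1$, by the amount given in Theorem~\ref{thm:window}(i).

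Second, the original asserts that $\omega^*$ is at least the exact optimal rate.
This can fail even within the range $k\omega\le\frac12$.
Take $D=2$, $k=\sigma=\rho=1$, $(\mu_1,\mu_2)=(1,\frac1{19})$, $\nu_1=0$, and $\mu_2\nu_2^2=2^{-10}$.
Then $(s_1,s_2)=(\frac12,\frac{19}{20})$ and $c'>\frac14$, so $\omega^*<\frac14$.
The second term of \eqref{eq:risk} is $2^{-10}(d+1/\omega)^2$ with $d=\frac{19}{20}(399+\frac12)>256$.
Moving from any $\omega\le\frac14$ to $\omega=\frac12$ lowers this term by more than $2^{-10}\cdot4d>1$, raises the first term by at most $\frac23$, and leaves the third unchanged.
Every minimizer therefore exceeds $\omega^*$, whichever of the two variance factors is used.

\section{Conclusion}
A refreshed anchor acts on the data path as a random delay.
The mean of the delay gives the lag, and the gap between two independent copies gives the variance.
Both the delay and the gap have geometric tails, which is why the equilibrium has a closed form.

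\appendix
\section{Proofs of Section~\ref{sec:theory}}
\label{app:proofs}
The symbols $\E$ and $\Var$ refer to the stream.
The symbols $\dE$ and $\dP$ refer to auxiliary delays, which are independent of the stream.

\subsection{Proof of Theorem~\ref{thm:cadence} (refresh equilibrium)}
\label{app:cadence}

\begin{proof}
\emph{Step 1 (the delay).}
Since $(1-s)^2=1-a$, the loop \eqref{eq:loop} gives $G_{m+1}=aG_m+(1-a)\widehat w_{(m+1)k}$.
Taking means gives the recursion for $g_m$.
One solution is the $L^2$-convergent series $G_m=(1-a)\sum_{j\ge0}a^j\widehat w_{(m-j)k}$, which is the steady state, and any other differs from it by $a^m$ times the initial difference.
The weights $(1-a)a^j$ form a probability law with mean $a/(1-a)$, so the series has offset $g^*$.
This proves (i).

In the steady state, $W_{m,u}$ thus puts weight $1-s$ on the current value of the data path and weight $s(1-a)a^j$ on its value $u+jk$ steps earlier.
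In other words, let $M\ge0$ be an integer with $\dP(M>j)=sa^j$ for $j\ge0$, and let $N_u=0$ if $M=0$ and $N_u=u+(M-1)k$ otherwise.
Then
\[
W_{m,u}=\dE\,\widehat w_{mk+u-N_u}.
\]

\emph{Step 2 (lag, variance, and bounds).}
Let primes denote independent copies.
By \eqref{eq:moments} and the bilinearity of covariance,
\begin{equation}
\label{eq:delay}
\E(\widehat w_{mk+u}-W_{m,u})=\nu\,\dE N_u=s\nu\Bigl(u+\frac{ka}{1-a}\Bigr),
\qquad
\Var W_{m,u}=v\,\dE\,\alpha^{|N_u-N_u'|}.
\end{equation}
The first identity proves (ii).
Since $N_k=kM$, the variance factor at the refresh step is $\dE\,r^{|M-M'|}$.
This is at least $\dP(M=M'=0)=(1-s)^2$.
It increases strictly to $1$ as $r\uparrow1$, because $\dP(M\ne M')>0$.

\emph{Step 3 (closed form).}
If an integer $X\ge0$ has tail $\dP(X>j)=ca^j$ for $j\ge0$, then for $\gamma\in[0,1)$
\begin{equation}
\label{eq:tail}
1-\dE\gamma^X=(1-\gamma)\sum_{j\ge0}\gamma^j\,\dP(X>j)=c\,\frac{1-\gamma}{1-a\gamma}.
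\end{equation}
Taking $X=M$ and $\gamma=a$ gives $\dE a^M=1-s/(1+a)=(1+s-s^2)/(1+a)$.
Hence
\[
\dP(|M-M'|>j)=2\,\dP(M>M'+j)=2s\,\dE a^{M'+j}=\frac{2s(1+s-s^2)}{1+a}\,a^j .
\]
Now \eqref{eq:tail} with $X=|M-M'|$ and $\gamma=r$ reads $\dE\,r^{|M-M'|}=\Psi(s,r)$, which completes (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window} (forgetting window)}

\begin{proof}
\emph{Step 1 (exact risk).}
By \eqref{eq:delay} the variance factor at age $u$ is $\dE\alpha^{|N_u-N_u'|}$, which lies in $[(1-s)^2,1]$ as before.
The gap $|N_u-N_u'|$ depends on $u$ only when exactly one of $M,M'$ is zero.
That event contributes
\[
2s(1-s)\sum_{j\ge0}(1-a)a^j\alpha^{u+jk}=\frac{2s(1-s)^3\alpha^u}{1-ar},
\]
and subtracting the case $u=k$ gives the formula for $\Psi_u$.
At $u=k$, the events that both, neither, and exactly one of $M,M'$ vanish contribute at most $(1-s)^2$, $s^2$, and $2sr$.
The total lag in direction $i$ is $\nu_i/\omega+\Delta_k(s_i)+s_i\nu_i(u-k/2)$.
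Adding its square to the variance, weighting by $\mu_i$, and averaging over $u$ gives \eqref{eq:risk}.

\emph{Step 2 (surrogate).}
The same lag equals $(\nu_i/\omega)(1+\omega\dE N_u)$, and $0\le\omega\dE N_u\le k\omega s_i/(1-s_i)^2\le\eta$.
Also $1\le\Psi_u(s_i)/(1-s_i)^2\le(1-s_i)^{-2}\le(1+\eta)^2$.
So each squared lag and each variance in $R_k$ is between $1$ and $(1+\eta)^2$ times its counterpart in $S$.
This proves (ii).

\emph{Step 3 (minimizer).}
We have $S''=4c'(2-\omega)^{-3}+6\nu_\Sigma^2\omega^{-4}>0$.
For $\nu_\Sigma>0$, both $S$ and $R_k$ are continuous on $(0,1]$ and blow up at $0$, so they have minimizers.
Writing $\omega=y\omega^*$,
\[
R_k(\omega)\ge S(\omega)\ge\frac{c'\omega}2+\frac{\nu_\Sigma^2}{\omega^2}=\frac{c'\omega^*}4\,(2y+y^{-2}).
\]
Under the respective hypotheses, $S(\omega^*)$ and $R_k(\omega^*)$ equal $(3+o(1))c'\omega^*/4$, the latter by (ii).
A minimizer therefore has $2y+y^{-2}\le3+o(1)$.
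The left side is strictly convex with minimum $3$ at $y=1$, so $y\to1$.
For $\nu_\Sigma=0$ we have $0<S\le R_k\le\sigma^2D\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rmt} (spectral correction)}

\begin{proof}
Number the samples by age, so that $\bar A=\sum_{j\ge0}\omega_jx_jx_j^\top$, and put $Q_h=(\bar A+h\Sigma+\rho I)^{-1}$ for $h\ge0$.
We find the limit of $Q_h$ at fixed $h$ and then recover the risk from a difference quotient at $h=0$.

\emph{Step 1 (a scalar equation).}
Define
\[
\Theta(\kappa)=\int\frac{\tau\,dH(\tau)}{\kappa\tau+\rho},
\qquad
K(\theta)=\int_0^1\frac{dy}{1+\zeta\theta y}=\frac{\ln(1+\zeta\theta)}{\zeta\theta},
\qquad
F=K\circ\Theta .
\]
Because $\kappa\Theta(\kappa)$ increases from $0$, the ratio $F(\kappa)/\kappa=\int_0^1(\kappa+\zeta y\kappa\Theta(\kappa))^{-1}dy$ has negative derivative and falls from $\infty$ to $0$.
So for each $h\ge0$ the equation $\kappa=h+F(\kappa)$ has exactly one root $\kappa_h$ in $[0,\infty)$.
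The root is positive, and $F'(\kappa_0)<F(\kappa_0)/\kappa_0=1$.

Put $\theta_0=\Theta(\kappa_0)$ and $q=\kappa_0\theta_0\in(0,1)$.
The equation $\kappa_0=K(\theta_0)$ says that $1+\zeta\theta_0=e^{\zeta q}$.
Hence $\rho/\kappa_0=\rho\theta_0/q=\reff$, and $q$ solves \eqref{eq:q}.
The solution is unique because the integral in \eqref{eq:q} decreases in $q$.
Since $\phi>0$, implicit differentiation of \eqref{eq:q} is valid.
It gives $\rho\,\partial_\rho q=-\mathcal I\,(1+\zeta\phi(\zeta q)\,\rho\,\partial_\rho q)$, which is (ii).
Finally, $K'(\theta_0)=(e^{-\zeta q}-\kappa_0)/\theta_0$ and $\Theta'(\kappa_0)=-J/\kappa_0^2$, so $F'(\kappa_0)=(J/q)(1-e^{-\zeta q}/\kappa_0)=\Upsilon$.
Thus $\Upsilon<1$, and the inverse function theorem gives
\begin{equation}
\label{eq:slope}
\frac{d\kappa_h}{dh}\Big|_{h=0}=\frac1{1-\Upsilon}.
\end{equation}

\emph{Step 2 (concentration).}
Fix $h$, write $Q=Q_h$, and let $Q^{(j)}$ be the same inverse with sample $j$ deleted.
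Both have operator norm at most $1/\rho$.
Below, $\|\cdot\|_2$ is the $L^2$ norm of a random variable, and constants are uniform in $j$ and $D$.
With $\hat c_j=\omega_j/(1+\omega_jx_j^\top Q^{(j)}x_j)\le\omega_j$, the Sherman--Morrison formula gives
\begin{equation}
\label{eq:sm}
Q^{(j)}-Q=\hat c_j\,Q^{(j)}x_jx_j^\top Q^{(j)},
\qquad
\omega_jx_j^\top Q=\hat c_j\,x_j^\top Q^{(j)}.
\end{equation}
For symmetric $B$ and $z=z_j$, expansion gives $\Var(z^\top Bz)=\sum_iB_{ii}^2(\E z_{(i)}^4-1)+2\sum_{i\ne l}B_{il}^2$, where the $z_{(i)}$ are the entries of $z$.
Hence, for deterministic $B\succeq0$,
\begin{equation}
\label{eq:quad}
\|x_j^\top Bx_j-\tr\Sigma B\|_2=O(\|B\|_F),
\qquad
\|x_j^\top Bx_j\|_2=O(\tr B).
\end{equation}
We apply these bounds conditionally on $Q^{(j)}$, which is independent of $x_j$.
For deterministic $C\succeq0$ with $\tr C=O(1)$, we claim that
\begin{equation}
\label{eq:conc}
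\|\tr C(Q^{(j)}-Q)\|_2=O(\omega_j),
\qquad
\Var(\tr CQ)=O(1/D).
\end{equation}
The first bound follows from \eqref{eq:sm} and \eqref{eq:quad} with $B=Q^{(j)}CQ^{(j)}$.
For the second, reveal $x_0,x_1,\dots$ in turn.
The $j$th martingale increment of the bounded variable $\tr CQ$ is unchanged if $\tr CQ^{(j)}$ is subtracted first, so its norm is $O(\omega_j)$.
The increments are orthogonal and $\sum_j\omega_j^2\le\omega=\zeta/D$, which proves the claim.

Put $\theta=\E\tr(\Sigma Q)/D$ and $c_j=\omega_j/(1+\zeta\theta\alpha^j)$.
Using \eqref{eq:quad} with $B=Q^{(j)}/D$ and \eqref{eq:conc} with $C=\Sigma/D$, we get $\|x_j^\top Q^{(j)}x_j/D-\theta\|_2=O(D^{-1/2})$.
Since $D\omega_j=\zeta\alpha^j\le\zeta$,
\begin{equation}
\label{eq:c}
\|\hat c_j-c_j\|_2=O(\omega_jD^{-1/2}).
\end{equation}

\emph{Step 3 (the mean resolvent).}
By \eqref{eq:sm},
\[
I=(h\Sigma+\rho I)Q+\sum_j\hat c_j\,x_jx_j^\top Q^{(j)}.
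\]
For unit vectors $e,f$, Cauchy--Schwarz and \eqref{eq:quad} with rank-one $B$ give $\|e^\top x_j\,x_j^\top Q^{(j)}f\|_2=O(1)$.
By \eqref{eq:c}, the $j$th summand therefore has mean $c_j\Sigma\,\E Q^{(j)}+O(\omega_jD^{-1/2})$ in operator norm.
Also $\|\E Q^{(j)}-\E Q\|=O(\omega_j)$, by \eqref{eq:conc} with $C=ee^\top$.
Summing over $j$ gives
\[
\E Q=(\kappa\Sigma+\rho I)^{-1}+O(D^{-1/2}),
\qquad
\kappa:=h+\sum_jc_j\in[h,h+1].
\]
In particular $\theta=\Theta(\kappa)+o(1)$.
Since $\omega_j=\alpha^j-\alpha^{j+1}$, the sum $\sum_jc_j$ is a Riemann sum of mesh $\omega$ for $K(\theta)$, whose integrand is monotone with values in $[0,1]$.
So $\kappa=h+F(\kappa)+o(1)$, and uniqueness of the root forces $\kappa\to\kappa_h$.
With \eqref{eq:conc} and \eqref{eq:c}, this gives the $L^2$ limits
\begin{equation}
\label{eq:limits}
\sum_j\hat c_j\to\kappa_h-h,
\qquad
\delta^\top Q_h\delta\to\int\frac{dH_\delta}{\kappa_h\tau+\rho},
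\qquad
\frac{\tr Q_h}D\to\int\frac{dH}{\kappa_h\tau+\rho}.
\end{equation}
The last limit at $h=0$ gives $\bar s\to1-q$, which is (i).

\emph{Step 4 (the risk).}
We have $W-w^*=Q_0(\sum_j\omega_jx_j\varepsilon_j+\rho\delta)$, so
\[
R_{\mathrm{pred}}=\tr(\Lambda Q_0\Sigma Q_0),
\qquad
\Lambda=\sigma^2\sum_j\omega_j^2x_jx_j^\top+\rho^2\delta\delta^\top\succeq0 .
\]
By \eqref{eq:sm}, $\omega_j^2x_j^\top Q_hx_j=\omega_j-\hat c_j$.
Hence \eqref{eq:limits} gives, in $L^2$,
\[
\tr\Lambda Q_h\to\Gamma(h):=\sigma^2(1+h-\kappa_h)+\rho^2\int\frac{dH_\delta}{\kappa_h\tau+\rho}.
\]
Let $B=Q_0^{1/2}\Sigma Q_0^{1/2}$, so that $0\preceq B\preceq(\tau_{\max}/\rho)I$.
For $h>0$ we have $(Q_0-Q_h)/h=Q_0^{1/2}B(I+hB)^{-1}Q_0^{1/2}$, while $Q_0\Sigma Q_0=Q_0^{1/2}BQ_0^{1/2}$.
Therefore
\[
\frac{\tr\Lambda(Q_0-Q_h)}h\;\le\;R_{\mathrm{pred}}\;\le\;\Bigl(1+\frac{h\tau_{\max}}\rho\Bigr)\frac{\tr\Lambda(Q_0-Q_h)}h .
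\]
Letting $D\to\infty$ and then $h\downarrow0$ shows that $R_{\mathrm{pred}}\to-\Gamma'(0)$ in $L^2$.
By \eqref{eq:slope},
\[
-\Gamma'(0)=\frac{\sigma^2\Upsilon}{1-\Upsilon}+\frac1{1-\Upsilon}\int\frac{\rho^2\tau}{(\kappa_0\tau+\rho)^2}\,dH_\delta(\tau),
\]
and substituting $\rho/\kappa_0=\reff$ gives (iii).
\end{proof}

\end{document}
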